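# Step Sizes Alone Can Precondition Gradient Descent for Overparametrized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The known linear rates of gradient descent (GD) on two-layer linear networks with a general loss are slower than the rate of the non-overparametrized problem. The slowdown is a condition number set by the initialization and the minimizer, and it can be arbitrarily large. We show that the choice of a scalar step size is enough to remove it. For every $K$-smooth, $\mu$-strongly convex loss on $n\times m$ matrices, and every initialization whose stacked weights have full row rank, we give a rule under which the step size is eventually constant and the loss contracts by a factor $1-\Omega\big(\mu/(K\log^2(2\min(n,m)))\big)$ per iteration. Up to the logarithm, this is the non-overparametrized rate. The number of iterations with loss above $\varepsilon$ is at most $\log(1/\varepsilon)$ times a polynomial in $n+m$, $K/\mu$ and the *logarithm* of the initial conditioning. Earlier analyses keep the imbalance between the layers near its initial value. Our rule instead reshapes it with finitely many very long steps.

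## 1 Introduction

Two-layer linear networks are the simplest models in which one can ask what overparametrization does to the speed of training. A loss $\ell(W)$ is minimized through a product $W=W_1W_2^\top$. GD on the factors then sees $\nabla\ell$ only through a linear operator $\mathcal T$ that depends on the weights.

**Known rates are fixed by the initialization.** GD on a $K$-smooth, $\mu$-strongly convex loss converges at rate $1-\mu/K$. For the factorized loss, Xu et al. (2025) prove a local Polyak–Łojasiewicz (PL) inequality and a local Descent Lemma. From these they derive an adaptive step size with local rate $1-\Omega(\mu\alpha_1/(K\alpha_2))$, where $\alpha_1\le\alpha_2$ bound the spectrum of $\mathcal T^*\mathcal T$. The ratio $\alpha_2/\alpha_1$ is close to one for wide networks with large initialization. For small initialization and an ill-conditioned minimizer, it is arbitrarily large.

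**Known step sizes are designed to preserve the imbalance.** The bounds $\alpha_1,\alpha_2$ come from the imbalance $W_1^\top W_1-W_2^\top W_2$, which gradient flow conserves. Discrete analyses treat its drift as an error and limit the step size to keep that error small. This leaves open whether $\alpha_2/\alpha_1$ is a cost of overparametrization or only a cost of those step sizes. We show that it is the latter.

**Table 1: Comparison with prior work.** Here $k=\min(n,m)$.

| Work | Loss | Step size | Initialization | Local rate |
|---|---|---|---|---|
| Xu et al. (2023) | squared | constant | $\alpha_1>0$ | $1-\Omega\big(\frac{\mu\alpha_1^2}{K\alpha_2^2}\big)$ |
| Xu et al. (2025) | general | adaptive | $\alpha_1>0$ | $1-\Omega\big(\frac{\mu\alpha_1}{K\alpha_2}\big)$ |
| Zhang & Peyré (2026) | general (PL) | small constant $\eta$ | imbalance gap $g>0$ | $1-\Omega(\mu\eta g)$ |
| This work | general | adaptive, then constant | rank $n+m$ | $1-\Omega\big(\frac{\mu}{K\log^2(2k)}\big)$ |

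### 1.1 Main Contribution

- We introduce a merit function of the imbalance and prove a dichotomy. Either one GD step lowers the merit function by a fixed amount, or $\mathcal T$ acts on the current gradient at a prescribed scale (Theorem 3.1).
- We build a step size rule on this dichotomy. Its local rate is independent of the initialization, the width, the minimizer and $\max(n,m)$. The minimizer may be rank deficient (Theorem 3.2).
- The total number of iterations depends only polylogarithmically on the initial conditioning. Every rule that respects the local smoothness bound can need exponentially more (Proposition 2.1).

### 1.2 Related work

The imbalance was used to analyze training by Du et al. (2018), Arora et al. (2019) and Min et al. (2021). Our starting point is Xu et al. (2025). Zhang & Peyré (2026) treat PL losses through the Gram matrix of the stacked weights and its conserved signed spectrum, which we also use. Their rate is proportional to an initial spectral gap, so it too degrades for small initialization.

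Other methods remove such condition numbers by changing the update. Tong et al. (2021) use matrix preconditioners. Xiong et al. (2024) show that imbalance governs the final rate in overparametrized matrix sensing, and they transform the factors once to enlarge it. The idea that a larger imbalance is worth creating is theirs. We create it using only GD steps.

Long steps are known to help in other ways. Altschuler & Parrilo (2023) obtain a polynomial speedup on convex problems. Kelner et al. (2022) treat sums of non-interacting components with different scales, at a cost exponential in the number of scales. Davis et al. (2024) alternate short and Polyak steps to obtain local, nearly linear convergence under quartic growth. Large steps are also known to *reduce* imbalance (Wang et al., 2022; Ghosh et al., 2025), and the scalar case of identity (3) below is standard in that literature. Our merit function is modeled on the trace and log-determinant potential of Byrd & Nocedal (1989).

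**Notation.** We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Throughout, $N=n+m$, $k=\min(n,m)$ and $\kappa=K/\mu$.

## 2 Preliminaries

We compare the two problems
$$\min_{W\in\mathbb R^{n\times m}}\ell(W),\tag{Problem 1}$$
$$\min_{W_1\in\mathbb R^{n\times h},\,W_2\in\mathbb R^{m\times h}}L(W_1,W_2)=\ell(W_1W_2^\top).\tag{Problem 2}$$
The loss satisfies the same hypotheses as in Xu et al. (2025).

**Assumption 2.1.** The loss $\ell$ is twice differentiable, $K$-smooth and $\mu$-strongly convex. Its minimizer $W^*$ has $\ell(W^*)=0$.

### 2.1 GD for Problem 1 and Problem 2

On Problem 1, the step size $1/K$ contracts the loss by $1-\mu/K$ per iteration. For Problem 2, put $W=W_1W_2^\top$, $G=\nabla\ell(W)$ and
$$Z=\begin{bmatrix}W_1\\W_2\end{bmatrix},\quad P=ZZ^\top=\begin{bmatrix}A&W\\W^\top&B\end{bmatrix},\quad S=\begin{bmatrix}0&G\\G^\top&0\end{bmatrix},\quad J=\begin{bmatrix}I_n&0\\0&-I_m\end{bmatrix}.$$
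The imbalance is $D=Z^\top JZ$. The gradient is $\nabla L=SZ=:\mathcal TG$, with blocks $\nabla_1=GW_2$ and $\nabla_2=G^\top W_1$. We write $\mathcal M=\mathcal T^*\mathcal T$, so that $\mathcal MG=AG+GB$. GD is the iteration
$$Z(t+1)=Z(t)-\eta_t\nabla L(t),\qquad \eta_t>0.\tag{1}$$

We assume $\operatorname{rank}Z(0)=N$, which requires $h\ge n+m$. We measure the initial conditioning by
$$\alpha=\lambda_{\min}(P(0)),\qquad \beta=\|Z(0)\|^2+\|G(0)\|/\mu,\qquad \Gamma=\log(\beta/\alpha).$$
Both $\|W^*\|$ and $\|W(0)-W^*\|$ are at most $\beta$.

### 2.2 Challenges in removing the condition number

**Proposition 2.1 (Limits of short steps and of deficient rank).**

(a) For all $K\ge\mu>0$ and $0<a\le1/4$ there is an instance with squared loss, $n=m=2$, $\alpha=a$ and $\beta\le4$ that has the following property. If $\eta_t\le c/(K\|\mathcal T_t\|_2^2)$ for all $t$, then $L(t)>L(0)/2$ for all $t\le\kappa/(14ca)$.

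(b) For all $n,m$ there is an instance with $\operatorname{rank}Z(0)=N-1$ on which $L(t)\ge1/2$ for all $t$, whatever the step sizes.

The proof is in Appendix B. Part (a) with $c=1$ covers the step sizes of Xu et al. (2025), so a fast rule must go far beyond the local smoothness bound. Part (b) shows that our rank requirement cannot simply be lowered.

## 3 Convergence of GD for Problem 2

### 3.1 A Local PL Inequality or a Decrease in the Merit Function

Let $Z_\eta=(I-\eta S)Z$ be the result of one step, and let $g_1,\dots,g_k$ be the singular values of $G$. Since $SJ=-JS$, and the nonzero eigenvalues of $S$ are the nonzero $\pm g_i$,
$$D_\eta=Z^\top J(I-\eta^2S^2)Z=D+\eta^2(\nabla_1^\top\nabla_1-\nabla_2^\top\nabla_2),\tag{2}$$
$$\det P_\eta=p(\eta^2)^2\det P,\qquad p(s)=\prod_{i\le k}(1-sg_i^2).\tag{3}$$
Short steps lower $\det P$, and sufficiently long steps raise it. To choose among steps, set
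$$\nu=1+\log(2k),\qquad\tau=\frac1{400\nu},\qquad\delta=\frac{\tau^2}{16k},\qquad r_0=\frac{\delta}{12k^2},$$
and define
$$\Phi(Z)=\operatorname{tr}\varphi(D)-\delta\log\det P,\qquad\varphi(x)=\tau\big(\sqrt{1+x^2}-1\big)-\log(1+x^2).$$
The function $\varphi$ rewards eigenvalues of $D$ for growing in magnitude up to order $1/\tau$, and penalizes further growth. The determinant detects growth of eigenvalues that are too small to affect $\varphi$.

Fix $R\ge16k\nu$ and put $\omega=(\delta r_0/(32N))^2R^{-3}$. We call $Z$ **settled** if
$$\Phi(Z_\eta)>\Phi(Z)-\delta\quad\text{for all }\eta\ge0\text{ with }\eta^2\|\nabla L\|^2\le R.$$

**Theorem 3.1 (Local inequalities at settled points).** Let $Z$ have rank $N$, let $G\ne0$, and suppose $Z$ is settled. Then
$$\|\nabla L\|^2>r_0\|G\|^2.\tag{4}$$
If also $\|D\|_2\le R$ and $\|W\|_2\le\omega$, then
$$\|\nabla L\|^2<\frac{20}{\tau}\|G\|^2\qquad\text{and}\qquad\|\mathcal MG\|^2>\tau\|\nabla L\|^2.\tag{5}$$

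The proof is in Appendix C. Inequality (4) gives a local PL constant $\mu r_0$ that does not involve $\sigma_{\min}(\mathcal T)$. The bounds in (5) depend on the dimension only through $\log k$, and they determine the final rate.

### 3.2 Linear Convergence of Problem 2 with GD

**Table 2: Parameters of the rule.** All can be computed at initialization.

| Symbol | Definition | Role |
|---|---|---|
| $R$ | least positive integer with $\tau R\ge2N(\Gamma+\log\frac{4\kappa}{\omega})+10N\log\frac6\tau$ | bound on $\Vert D\Vert_2$ |
| $\Lambda$ | $4\kappa\beta/\omega$ | unit of scale |
| $\Theta$ | $10\sqrt\kappa R$ | bound on $\Vert\mathcal M\Vert_2$ |
| $r_1$ | $\min\{r_0,\,1/(4\kappa N\Theta)\}$ | lower bound on $\Vert\nabla L\Vert^2/\Vert G\Vert^2$ |
| $\rho$ | $\tau^2/(2560\kappa)$ | target rate |
| $b_0$ | $\delta\rho r_0r_1/(100\Theta^2)$ | initial loss threshold |
| $\eta_s,\ \eta_r,\ \eta_p$ | $\delta r_1/\Theta^2,\ \ \tau/80,\ \ r_0^{-1/2}$ | step sizes |

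The right side in the definition of $R$ depends on $R$ only through $\log(1/\omega)$. Hence $R$ exists, and $16k\nu\le R=O\big(N\nu(\Gamma+\log(\kappa N))\big)$.

We state the rule in normalized units, replacing $Z$ by $Z/\sqrt\Lambda$ and $\ell(\cdot)$ by $\ell(\Lambda\,\cdot)/(K\Lambda^2)$. This is only a change of notation: a normalized step $\eta$ is the step $\eta/(K\Lambda)$ of (1) in the original units.

**Step size rule.** Start with $b=b_0$. At each iteration, use the first case that applies.

1. *Jump.* If $\|W\|\le1$ and $Z$ is not settled, take a step that minimizes $\Phi(Z_\eta)$ over $\eta\ge0$ with $\eta^2\|\nabla L\|^2\le R$. Reset $b=b_0$.
2. *Short step.* If $L>b$, take $\eta_s$.
3. *Regular step.* If $L(Z_{\eta_r})\le(1-\rho)L$, take $\eta_r$.
4. *Test step.* Set $b=L/2$. Take $\eta_s$ if $\|\nabla L\|^2<\tau L/(16\kappa)$, and take $\eta_p$ otherwise.

**Theorem 3.2 (Linear convergence at nearly the non-overparametrized rate).** There is an absolute constant $C$ such that the following holds. Under Assumption 2.1, let $\operatorname{rank}Z(0)=n+m$ and run (1) with the rule above. Then, in the original units:

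(i) There are at most $CN\big(\Gamma+\log(\kappa N)+k\log^3(2k)\big)$ jumps.

(ii) For every $0<\varepsilon\le K\beta^2/2$,
$$\#\{t:L(t)>\varepsilon\}\le(N+\kappa+\Gamma)^C\log\frac{K\beta^2}{\varepsilon}.$$

(iii) The iterates converge to a global minimizer. From some iteration on, the step size is constant and
$$L(t+1)\le\Big(1-\frac{\mu}{CK\log^2(2k)}\Big)L(t).$$

The proof is in Appendix D.

**Local rate of convergence.** If $W^*$ is rank deficient, the quantities of Xu et al. (2025) satisfy $\alpha_2/\alpha_1\ge2\|W^*\|_2/\|Z(0)\|^2$. Part (iii) replaces this factor by $O(\log^2(2k))$, which is a constant when the number of outputs is bounded. Since the final step size is constant, the improvement comes from where the weights have moved.

**Total number of iterations.** On the instance of Proposition 2.1(a), our rule halves the loss in $\operatorname{poly}(\kappa,\log(1/a))$ iterations. Rules that respect the local smoothness bound need $\Omega(\kappa/a)$.

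**Cost of the rule.** An iteration uses one gradient and at most two loss values. By (2) and (3), the one-dimensional minimization in a jump needs no further access to $\ell$. The rule uses $K$, $\mu$ and $\min\ell$, but not $W^*$ or second derivatives.

**What is not claimed.** The loss is not monotone, and it can rise sharply at a jump. The constants and the degree in (ii) are large, so the rule is not offered as a practical scheduler. Part (iii) does not bound the time at which the step size becomes constant, because a badly conditioned direction may show up only at a very small loss. Part (ii) is the guarantee that holds at every accuracy.

### 3.3 Proof Sketch

**Step one: finitely many jumps.** Each jump lowers $\Phi$ by at least $\delta$. Between jumps, (4) supplies a PL inequality where $\|W\|\le1$, and homogeneity supplies one elsewhere. The loss therefore returns to a small value while $\Phi$ rises by at most $\delta/2$. This drift estimate follows the method of Xu et al. (2023; 2025). The merit function is bounded below, and its initial value is logarithmic in $1/\alpha$. This gives (i) and (ii).

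**Step two: finitely many tests.** A regular step can fail because the gradient is too small or because the curvature is too large. In the first case, short steps damp the fast components of the gradient until the second inequality in (5) fails. In the second case, the step $\eta_p$ amplifies them until the first inequality fails. Near the minimizer, either outcome forces another jump. So eventually every step is regular.

### 3.4 Random initialization of any scale suffices

**Corollary 3.1.** Let $h\ge n+m$ and let $Z(0)$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries. Then Theorem 3.2 applies almost surely. For $0<\zeta<1/2$, with probability at least $1-2\zeta$,
$$\Gamma=O\Big(\log\frac{\kappa h(1+\|W^*\|/\sigma^2)}{\zeta}\Big).$$

*Proof.* The distance from each row of $Z(0)$ to the span of the others stochastically dominates $|\mathcal N(0,\sigma^2)|$. All these distances are positive almost surely, and they all exceed $\sigma\zeta/N$ with probability at least $1-\zeta$. In that case $\alpha\ge\sigma^2\zeta^2/N^3$. Also $\|Z(0)\|^2\le Nh\sigma^2/\zeta$ with probability at least $1-\zeta$, and $\beta\le2\kappa(\|Z(0)\|^2+\|W^*\|)$. ∎

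## 4 Conclusion

The factor $\alpha_2/\alpha_1$ in the known rates is not intrinsic to GD on two-layer linear networks. From any initialization of full row rank, scalar step sizes can rebuild the imbalance and recover the non-overparametrized local rate, up to a factor $O(\log^2(2k))$. Three questions remain open: whether this logarithm is needed, how small the polynomial in (ii) can be, and what is possible at widths $\min(n,m)\le h<n+m$.

## References

- J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging I: multi-step descent and the silver stepsize schedule. arXiv, 2023.
- S. Arora, N. Cohen, N. Golowich and W. Hu. A convergence analysis of gradient descent for deep linear neural networks. ICLR, 2019.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal., 1989.
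- D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv, 2024.
- S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar and Q. Qu. Learning dynamics of deep matrix factorization beyond the edge of stability. ICLR, 2025.
- J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. COLT, 2022.
- H. Min, S. Tarmoun, R. Vidal and E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. ICML, 2021.
- T. Tong, C. Ma and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. JMLR, 2021.
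- Y. Wang, M. Chen, T. Zhao and M. Tao. Large learning rate tames homogeneity: convergence and balancing effect. ICLR, 2022.
- N. Xiong, L. Ding and S. S. Du. How over-parameterization slows down gradient descent in matrix sensing: the curses of symmetry and initialization. ICLR, 2024.
- Z. Xu, H. Min, S. Tarmoun, E. Mallada and R. Vidal. Linear convergence of gradient descent for finite width over-parametrized linear networks with general initialization. AISTATS, 2023.
- Z. Xu, H. Min, S. Tarmoun, E. Mallada and R. Vidal. A local Polyak-Łojasiewicz and Descent Lemma of gradient descent for overparametrized linear models. TMLR, 2025.
- S. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## Appendix A: Preliminary lemmas

We use the following classical facts. See Borwein & Erdélyi (1995) for (F1) and Bhatia (1997) for the matrix inequalities.

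- **(F1)** Markov's inequality: a real polynomial of degree at most $k$ satisfies $|p'(0)|\le(2k^2/s_0)\max_{[0,s_0]}|p|$.
- **(F2)** For symmetric $X,Y$ and a $c$-Lipschitz function $f$, $|\operatorname{tr}f(X)-\operatorname{tr}f(Y)|\le c\|X-Y\|_*$. If $f$ is concave, so is $X\mapsto\operatorname{tr}f(X)$.
- **(F3)** For $X,Y\succeq0$, $\|X^{1/2}-Y^{1/2}\|_2\le\|X-Y\|_2^{1/2}$.
- **(F4)** Under Assumption 2.1, $2\mu\ell\le\|\nabla\ell\|^2\le2K\ell$ and $\frac\mu2\|W-W^*\|^2\le\ell(W)\le\frac K2\|W-W^*\|^2$. Moreover, $U=\nabla\ell(V)-\nabla\ell(W)$ satisfies $\langle U,V-W\rangle\ge\max\{\mu\|V-W\|^2,\|U\|^2/K\}$.

The function $\varphi$ is even, with $\varphi(0)=0$, $|\varphi'|\le2$ and $\varphi''\le1$.

**Lemma A.1 (One step of GD).** We have
$$W_\eta=W-\eta\mathcal MG+\eta^2\nabla_1\nabla_2^\top,\qquad\|\nabla_1\nabla_2^\top\|\le\tfrac12\|\nabla L\|^2,\tag{6}$$
$$\|A\|_2,\ \|B\|_2\le\|D\|_2+\|W\|_2.\tag{7}$$
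If $P\succ0$, then
$$\Phi(Z_\eta)-\Phi(Z)\le2\eta^2\|\nabla L\|^2-2\delta\log|p(\eta^2)|.\tag{8}$$
If $0\le s\|G\|^2\le1/2$, then $-\log|p(s)|\le2s\|G\|^2$.

*Proof.* Expanding the product gives (6). For (7), note that $A^2=W_1DW_1^\top+WW^\top$. Thus $\|A\|_2^2\le\|D\|_2\|A\|_2+\|W\|_2^2$, and the same holds for $B$. By (2), $\|D_\eta-D\|_*\le\eta^2\|\nabla L\|^2$, so (F2) and (3) give (8). The last claim follows from $-\log(1-x)\le2x$ on $[0,1/2]$. ∎

**Lemma A.2 (Averaging over the step size).** If $s$ is uniform on $[s_0,2s_0]$ and $u\ge0$, then $\mathbb E\log|1-su|\ge-\min\{16s_0u,4\}$.

*Proof.* Put $y=s_0u$. If $y\le1/4$, then $\log(1-su)\ge-2su\ge-4y$. If $y\ge1/4$, the expectation equals $\log y+\int_1^2\log|x-1/y|\,dx$. The integral is smallest when $1/y=3/2$, where it equals $-\log(2e)$. So the expectation is at least $-\log(8e)>-4$. ∎

## Appendix B: Proof of Proposition 2.1

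(a) Take $\ell(W)=\frac12\|\operatorname{diag}(\sqrt K,\sqrt\mu)(W-\operatorname{diag}(1,a))\|^2$ and $h=4$. Let $W_1(0)$ have rows $e_1,\sqrt a\,e_3$, and let $W_2(0)$ have rows $e_1+e_2,\sqrt a\,e_4$. Then $\alpha=a$ and $\beta=3+3a$.

The first rows never move, so $\|\mathcal T_t\|_2^2\ge3$. The second rows $u,v$ stay in $\operatorname{span}(e_3,e_4)$. With $w=\langle u,v\rangle$ and $g=\mu(w-a)$, a step multiplies $u\pm v$ by $1\mp\eta g$.

Let $t\le\kappa/(14ca)$, and suppose $|w|\le a/4$ at all earlier times. Then
$$x:=\sum_{j<t}\eta_j|g_j|\le t\cdot\frac c{3K}\cdot\frac{5\mu a}4\le\frac1{32}.$$
At time $t$, both $\|u\pm v\|^2$ lie in $[2a(1-x)^2,2ae^{2x}]$. Hence $|w|\le\frac a2\big(e^{2x}-(1-x)^2\big)\le a/4$. By induction, $L(t)=\frac\mu2(w-a)^2\ge\frac9{16}L(0)$.

(b) Take $\ell(W)=\frac12\|W-e_1e_1^\top\|^2$. Let the first rows of $W_1(0)$ and $W_2(0)$ be $e_1$ and $-e_1$, and let the other $N-2$ rows be $e_2,\dots,e_{N-1}$. Only the first rows move, and they remain opposite multiples of $e_1$. So $W_{11}\le0$ at all times. ∎

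## Appendix C: Proof of Theorem 3.1

We show that $Z$ is not settled if any of the three inequalities fails. Write $s=\eta^2$.

**Inequality (4).** Suppose $\|\nabla L\|^2\le r_0\|G\|^2$. Since $p'(0)=-\|G\|^2$, (F1) gives an $s\le6k^2/\|G\|^2$ with $|p(s)|\ge3$. Then $s\|\nabla L\|^2\le6k^2r_0=\delta/2$. By (8), this step changes $\Phi$ by at most $\delta-2\delta\log3<-\delta$.

**Reduction to a matrix pencil.** Now assume (4), $\|D\|_2\le R$ and $\|W\|_2\le\omega$. Put
$$X=\operatorname{diag}(A,B),\qquad Q=X^{1/2}S^2X^{1/2}.$$
The matrix $Q$ is block diagonal and positive semidefinite, with rank at most $2k$. Because $\langle AG,GB\rangle\ge0$,
$$\operatorname{tr}Q=\|\nabla L\|^2,\qquad\operatorname{tr}(XQ)=\|AG\|^2+\|GB\|^2\le\|\mathcal MG\|^2.\tag{9}$$

Let $s\ge0$ satisfy $s\operatorname{tr}Q\le R$, and set $V=J(I-sS^2)$. This matrix is symmetric, and $\|V\|_2\le2R/r_0$ by (4). By (2) and $\varphi(0)=0$,
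$$\operatorname{tr}\varphi(D_\eta)=\operatorname{tr}\varphi(P^{1/2}VP^{1/2}).$$
Also $X^{1/2}VX^{1/2}=J(X-sQ)$ is block diagonal. As $\varphi$ is even, $\operatorname{tr}\varphi(X^{1/2}VX^{1/2})=\operatorname{tr}\varphi(X-sQ)$.

By (7), $\|X\|_2$ and $\|P\|_2$ are at most $4R$, and $\|P-X\|_2\le\omega$. So (F2) and (F3) give
$$|\operatorname{tr}\varphi(D_\eta)-\operatorname{tr}\varphi(X-sQ)|\le2N\cdot4\sqrt{R\omega}\cdot\frac{2R}{r_0}=\frac\delta2.$$
This also holds at $s=0$. It therefore suffices to find $s$ with $s\operatorname{tr}Q\le R$ and $F(s)\le-2\delta$, where
$$F(s)=\operatorname{tr}\varphi(X-sQ)-\operatorname{tr}\varphi(X)-2\delta\log|p(s)|.$$

**The first inequality in (5).** Suppose $\tau\operatorname{tr}Q\ge20\|G\|^2$. For $x\ge0$ we have $x\varphi'(x)\ge\tau x-3$. Since $\operatorname{tr}S^2=2\|G\|^2$,
$$\langle\varphi'(X),Q\rangle=\operatorname{tr}\big(X\varphi'(X)S^2\big)\ge\tau\operatorname{tr}Q-6\|G\|^2.$$
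Choose $s$ with $s\operatorname{tr}Q=\tau/2$, so that $s\|G\|^2\le1/2$. The function $\varphi(x)-x^2/2$ is concave. By (F2) and Lemma A.1,
$$F(s)\le-s\langle\varphi'(X),Q\rangle+\tfrac12s^2\|Q\|^2+4\delta s\|G\|^2\le-\tfrac\tau2s\operatorname{tr}Q+\tfrac12(s\operatorname{tr}Q)^2.$$
The right side equals $-\tau^2/8\le-2\delta$.

**The second inequality in (5).** Suppose it fails. Then $\operatorname{tr}(XQ)\le\tau\operatorname{tr}Q$ by (9). Consider
$$Y=Q^{1/2}(X+\mathrm iI)^{-1}Q^{1/2}=Y_1-\mathrm iY_2,$$
where $Y_1=Q^{1/2}X(I+X^2)^{-1}Q^{1/2}$ and $Y_2=Q^{1/2}(I+X^2)^{-1}Q^{1/2}$. Both are positive semidefinite, so the eigenvalues of $Y$ have the form $u_j-\mathrm iv_j$ with $u_j,v_j\ge0$. List $2k$ eigenvalues, including all nonzero ones, with $v_1\ge\dots\ge v_{2k}$. Taking traces and using $1/(1+x^2)\ge1-x/2$ for $x\ge0$, we get
$$\sum_ju_j\le\tau\operatorname{tr}Q,\qquad\sum_jv_j\ge\tfrac12\operatorname{tr}Q.$$
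The identity $\det(X-sQ+\mathrm iI)=\det(X+\mathrm iI)\det(I-sY)$ gives
$$\operatorname{tr}\log\big(I+(X-sQ)^2\big)-\operatorname{tr}\log(I+X^2)=\sum_j\log\big((1-su_j)^2+s^2v_j^2\big).\tag{10}$$

Since $\sum_{j\le2k}1/j\le\nu$, some index $q$ has $qv_q\ge\nu^{-1}\sum_jv_j$. Put $s_0=2/v_q$, so that $s_0\operatorname{tr}Q\le4q\nu$. Draw $s$ uniformly from $[s_0,2s_0]$. Then $s\operatorname{tr}Q\le8q\nu\le R$. We bound the three parts of $F(s)$.

- Each of the first $q$ terms in (10) is at least $\log4$. By Lemma A.2, the other terms have total expectation at least $-32s_0\sum_ju_j\ge-128\tau\nu q$.
- By (F2), the part $\tau\sqrt{1+x^2}$ of $\varphi$ contributes at most $\tau s\operatorname{tr}Q\le8\tau\nu q$.
- By Lemma A.2, $\mathbb E[-2\delta\log|p(s)|]\le8\delta k=\tau^2/2$.

Therefore
$$\mathbb EF(s)\le-q\Big(\log4-\frac{136}{400}\Big)+\frac{\tau^2}2\le-1+\frac{\tau^2}2\le-2\delta,$$
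and some $s$ in the interval has the required property. ∎

## Appendix D: Proof of Theorem 3.2

We use normalized units. Thus $K=1$, $\mu=1/\kappa$, $\lambda_{\min}(P(0))=\alpha/\Lambda$, and
$$\|Z(0)\|^2\le1,\qquad L(0)\le1,\qquad\|W^*\|\le\frac{\omega}{4\kappa}.$$
If $G$ vanishes at some iteration, all steps from then on are regular and leave $Z$ fixed. So we need only consider iterations with $G\ne0$. A superscript $+$ denotes the next iterate.

### D.1 Uniform bounds

When $P\succ0$, the nonzero eigenvalues $d_1,\dots,d_N$ of $D$ are those of $P^{1/2}JP^{1/2}$. Hence $\prod_i|d_i|=\det P$. With $u=\sqrt{1+x^2}$, the inequality $\log u\le\log(6/\tau)+\tau u/6-1$ gives
$$\varphi(x)-\delta\log|x|\ge\tau(u-1)-3\log u\ge\tfrac\tau2|x|-3\log\tfrac6\tau.$$
Summing over the $d_i$, and using $\varphi(x)\le\tau|x|$ at initialization, we obtain
$$\Phi(Z)\ge\tfrac\tau2\|D\|_*-3N\log\tfrac6\tau,\qquad\Phi(Z(0))\le1+\delta N\log\tfrac\Lambda\alpha.\tag{11}$$

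Call an iterate **good** if $\Phi(Z)\le\Phi(Z(0))+\delta/2$ and $L\le5R^2$. A good iterate has $P\succ0$. By (11) and the definition of $R$, it has $\|D\|_2\le R$. By (F4) and (7), it also has
$$\|W\|\le4\sqrt\kappa R,\qquad\|\mathcal T\|_2^2\le\|A\|_2+\|B\|_2\le\Theta,\qquad\|G\|\le\Theta.$$
Consequently, by (6),
$$\|W_\eta-W\|\le\eta\sqrt\Theta\,\|\nabla L\|\big(1+\tfrac12\eta\|G\|\big).\tag{12}$$

**Lemma D.1.** Put $\Xi=4\Theta^2/r_0$. The following hold at a good iterate.

(a) After a jump, $L^+\le5R^2$.

(b) If the step is not a jump, then $\|\nabla L\|^2\ge r_1\|G\|^2$.

(c) If the step is not a jump and has size $\eta_s$, then $L^+\le(1-\mu\eta_sr_1)L$ and $\Phi^+-\Phi\le6\delta(L-L^+)/\Theta^2$.

(d) After a regular or test step, $L^+\le\Xi L$ and $\Phi^+-\Phi\le6\Theta L/(r_0r_1)$.

*Proof.* (a) Here $\|W\|\le1$, so $\|\mathcal T\|_2^2\le4R$ by (7). By (6), $\|W^+-W^*\|\le2+2R+R/2\le3R$. Now apply (F4).

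(b) If $\|W\|\le1$, then $Z$ is settled and (4) applies. Otherwise $E=W-W^*$ has $\|E\|\ge3/4$. The geometric mean of the last two bounds in (F4) gives $\langle G,E\rangle\ge\|G\|\|E\|/\sqrt\kappa$. Hence
$$\frac{\|G\|}{2\sqrt\kappa}\le\langle G,E\rangle-\|G\|\|W^*\|\le\langle G,W\rangle=\langle\nabla_1,W_1\rangle\le\sqrt{N\Theta}\,\|\nabla L\|.$$

For (c) and (d), note that (b) and Lemma A.1 give
$$\Phi^+-\Phi\le3\eta^2\|\nabla L\|^2/r_1\qquad\text{whenever }\eta\|G\|\le\tfrac12.\tag{13}$$

(c) We have $\eta_s\|G\|\le\eta_s\Theta\le1/4$. Smoothness, (6) and (12) give
$$L^+\le L-\eta_s\|\nabla L\|^2\Big(1-\tfrac18-\tfrac18\big(\tfrac98\big)^2\Big)\le L-\tfrac12\eta_s\|\nabla L\|^2.$$
The first claim now follows from (b) and (F4), and the second from (13).

(d) Here $L\le b\le b_0$ and $\eta\le\eta_p$, so $\eta\|G\|\le\sqrt{2b_0/r_0}\le1/2$. The bound on $\Phi$ follows from (13) and $\|\nabla L\|^2\le2\Theta L$. Smoothness and $\|G\|\le\sqrt{2L}$ give $\sqrt{2L^+}\le\sqrt{2L}+\|W^+-W\|$. By (12), $L^+\le(1+\frac54\eta_p\Theta)^2L\le\Xi L$. ∎

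Divide the run into **epochs**, each ending with a jump, except possibly the last.

**Lemma D.2.** Every iterate is good. Until the jump that ends an epoch, $\Phi$ exceeds its value at the start of that epoch by at most $\delta/2$.

*Proof.* We use induction on time. The initial iterate is good. Suppose all iterates so far are good, and consider the steps of the current epoch, including the present one unless it is a jump.

From one regular or test iteration to the next, the loss is multiplied by at most $1-\rho$. After a regular step this holds by definition. After a test it holds because $b=L/2$. The losses at these iterations therefore sum to at most $b_0/\rho$. By Lemma D.1(d), these steps raise $\Phi$ by at most $0.06\delta$ in total. The losses immediately after them sum to at most $\Xi b_0/\rho\le1$.

Short steps lower the loss, and their total decrease is therefore at most $5R^2+1\le6R^2$. By Lemma D.1(c), they raise $\Phi$ by at most $36\delta R^2/\Theta^2\le0.36\delta$.

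Thus $\Phi$ rises by less than $\delta/2$, and the loss stays at most $5R^2$. A jump lowers $\Phi$ by at least $\delta$ and leaves $L\le5R^2$. So every epoch starts with $\Phi\le\Phi(Z(0))$, and the next iterate is good. ∎

### D.2 Proof of (i) and (ii)

After $j$ jumps, $\Phi\le\Phi(Z(0))-j\delta/2$. By (11), the number of jumps is at most
$$j_{\max}=2N\log\frac\Lambda\alpha+\frac{2+6N\log(6/\tau)}{\delta}.$$
Since $\log(\Lambda/\alpha)=O(\Gamma+\log(\kappa N))$, this proves (i).

A run of short steps either opens an epoch or follows a test. In the first case it ends once the loss has fallen by the factor $5R^2/b_0$. In the second case the factor $2\Xi\le5R^2/b_0$ suffices. By Lemma D.1(c), each run has length at most
$$T_s=1+(\mu\eta_sr_1)^{-1}\log(5R^2/b_0).$$

Group each regular or test iteration with the run of short steps that follows it. Let $\varepsilon\le1$. A group that starts at loss at most $\varepsilon/\Xi$ contains no iterate with $L>\varepsilon$. The starting losses decrease geometrically and $\Xi b_0\le1$, so an epoch has at most $1+\rho^{-1}\log(1/\varepsilon)$ other groups. Adding the opening run and the jump gives
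$$\#\{t:L(t)>\varepsilon\}\le(j_{\max}+1)(T_s+1)\big(2+\rho^{-1}\log(1/\varepsilon)\big).$$
The quantities $j_{\max}$, $T_s$, $1/\rho$ and $\Lambda/\beta$ are bounded by polynomials in $N+\kappa+\Gamma$. Replacing $\varepsilon$ by $\varepsilon/(K\Lambda^2)$ proves (ii).

### D.3 Proof of (iii)

By (ii), $L(t)\to0$. Hence $G\to0$ and $W\to W^*$, where $\|W^*\|<\omega$. By (i), there are eventually no jumps. Every sufficiently late iterate is therefore settled and satisfies (4) and (5). We show that only finitely many tests occur.

**Tests with step $\eta_s$.** Consider any late step of size $\eta=\eta_s$. Put
$$U=\nabla\ell(W-\eta\mathcal MG)-G,\qquad\gamma=-\langle\mathcal MG,U\rangle.$$
By (F4), $\gamma\ge\|U\|^2/\eta$ and $\gamma\ge\mu\eta\|\mathcal MG\|^2$. Since $\eta\Theta\le1$, we have $\|\mathcal TU\|^2\le\gamma$. Using (5),
$$\|\mathcal T(G+U)\|^2=\|\nabla L\|^2-2\gamma+\|\mathcal TU\|^2\le(1-\mu\eta\tau)\|\nabla L\|^2.$$
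The next gradient is
$$\nabla L^+=\mathcal TG^+-\eta S^+\nabla L,\qquad\|S^+\|_2\le\|G^+\|.\tag{14}$$
By (6), $\|G^+-G-U\|\le\frac12\eta^2\|\nabla L\|^2$, so $\|\mathcal T(G^+-G-U)\|\le\frac12\eta\|G\|\|\nabla L\|$. At late times $\|G\|$ and $\|G^+\|$ are at most $\mu\tau/6$. Combining these bounds,
$$\|\nabla L^+\|\le(1-\mu\eta\tau/4)\|\nabla L\|.\tag{15}$$
Convexity of $\ell$ and (6) also give $L-L^+\le\frac98\eta\|\nabla L\|^2$.

Suppose a late test at time $t$ uses $\eta_s$, so that $\|\nabla L(t)\|^2<\mu\tau L(t)/16$. The rule keeps this step size until the loss reaches $L(t)/2$, which happens by Lemma D.1(c). But by (15), the total decrease over these steps is at most
$$\frac98\cdot\frac{4}{\mu\tau}\|\nabla L(t)\|^2<\frac12L(t).$$
This is a contradiction.

**Tests with step $\eta_p$.** Suppose there are infinitely many. All asymptotic notation below refers to this sequence of iterations. Put $y=\|\nabla L\|\to0$ and $H=\nabla^2\ell(W^*)$, and let
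$$\lambda=\langle\mathcal MG,H\mathcal MG\rangle/y^2\in[0,\Theta].$$
By (4), $\mu\|W-W^*\|\le\|G\|\le\eta_py$. For fixed $\eta$, (6) gives $W_\eta=W-\eta\mathcal MG+O(y^2)$. Taylor expansion of $\ell$ and $\nabla\ell$ at $W^*$ then yields
$$L(Z_\eta)=L-\eta y^2+\tfrac12\eta^2\lambda y^2+o(y^2),\qquad\nabla\ell(W_\eta)=G-\eta H\mathcal MG+o(y).$$
The regular step was rejected and $y^2\ge\mu\tau L/16$. Hence $L(Z_{\eta_r})>L-\rho L\ge L-\frac12\eta_ry^2$, which implies
$$\lambda\ge1/\eta_r-o(1)=80/\tau-o(1).$$

After the step $\eta_p$, we have $G^+=G-\eta_pH\mathcal MG+o(y)$. Since $0\preceq H\preceq I$, we have $\|H\mathcal MG\|\le\sqrt\lambda\,y$, and so
$$\|G^+\|\le\eta_p(1+\sqrt\lambda)y+o(y).$$
By (14) and the Cauchy–Schwarz inequality,
$$\|\nabla L^+\|\ge\frac{|\langle G^+,\mathcal MG\rangle|}{y}-o(y)\ge(\eta_p\lambda-1)y-o(y).$$
In particular $G^+\ne0$. As $\eta_p\ge1$,
$$\frac{\|\nabla L^+\|}{\|G^+\|}\ge\sqrt\lambda-1-o(1)\ge2\sqrt{20/\tau}-1-o(1).$$
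This eventually exceeds $\sqrt{20/\tau}$, which contradicts (5) at the next iterate.

**Conclusion.** After the last jump and the last test there is at most one finite run of short steps. Every later step is regular, so the step size is constant and $L(t+1)\le(1-\rho)L(t)$. Here $\rho=\tau^2/(2560\kappa)\ge\mu/(CK\log^2(2k))$. Finally, $\|\nabla L(t)\|\le\sqrt{2\Theta L(t)}$ is summable, so $Z(t)$ converges to a point with zero loss. ∎
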